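# Honest Credible Sets via Early Stopping for Arbitrary Priors and Non-linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the discrepancy principle certifies the frequentist coverage of a Bayesian posterior. In Gaussian white noise, for every prior, forward map and truth, it is unlikely that a set of posterior probability $1-\epsilon$ fits the data to the noise level and yet lies more than $L$ diameters from the truth. The bound is non-asymptotic and dimension-free. Apart from a term controlled by the threshold, it is of order $\epsilon^{1/2-O(1/L)}$, and the exponent $1/2$ cannot be improved. Early stopping along any finite family of priors therefore gives honest confidence sets, without conjugacy, linearisation or self-similarity. For log-concave priors the exact inflation factor is $\sqrt2$. We then treat semilinear PDEs with a Gaussian prior on the unknown function itself. A weighted discrepancy principle yields $L^2$ credible balls which, after inflation by a constant, are honest over a whole Sobolev ball and have the smallest possible order of diameter. The examples include the Schrödinger and Allen–Cahn equations.

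## 1 Introduction

Bayesian methods are used in PDE inverse problems largely because the posterior comes with a measure of uncertainty. In non-parametric problems this measure can be badly wrong [8, 10, 13]. It can remain wrong when the prior is tuned by marginal likelihood [25]. Most positive results therefore concern special priors and exclude some truths.

Tienstra and Hastermann [28], building on [27], tune the scale of a Gaussian prior by stopping when the residual reaches the noise level. They state a coverage result for a conjugate, linearised model and for truths whose coefficients follow an exact power law. We ask whether this stopping rule has a general connection with coverage. We find that it does, and that the connection uses only Bayes' formula and the Gaussianity of the noise.

**Example 1.1 (Stationary Schrödinger equation).** On a bounded domain $\mathcal O\subset\mathbb R^d$, let $u_f$ solve
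$$-\Delta u_f+fu_f=0\ \text{ in }\mathcal O,\qquad u_f=g\ \text{ on }\partial\mathcal O. \tag{1.1}$$
A Gaussian prior on the potential $f$ gives a non-Gaussian posterior. Its credible balls are treated in Section 5.1.

### 1.1 Statistical Model and Bayesian Approach

Let $H$ be a separable Hilbert space and let $G:\mathcal F\to H$ be measurable. We observe
$$Y=u_0+n^{-1/2}\,\Xi,\qquad u_0=G(f_0),$$
where $\Xi$ is Gaussian white noise on $H$. A prior $\Pi$ on $\mathcal F$ gives the posterior
$$\Pi(df\mid Y)\ \propto\ \exp\Big(n\langle Y,G(f)\rangle-\frac n2\|G(f)\|^2\Big)\,\Pi(df).$$
The regression model $Y_i=u_f(X_i)+\varepsilon_i$ with standard normal errors is included: condition on the design and take $H=\mathbb R^n$ with the empirical norm. A random set is *honest* over a class of truths if its coverage probability is at least a prescribed level uniformly over that class.

### 1.2 Main Contributions and Outline

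**(C1)** For every prior, forward map and truth, a credible set that is much too small reveals this through its residual (Theorem 3.1). Early stopping is therefore honest over the whole parameter space, in the seminorm used for the residual (Corollary 3.1).

**(C2)** For large inflation factors, the dependence on the credible level has the best possible exponent (Proposition 3.1).

**(C3)** For log-concave priors on the solution, the error at the discrepancy crossing is $\sqrt2$ times the credible radius, for every truth for which that radius exceeds the resolution of the residual (Theorem 3.2).

**(C4)** For semilinear PDEs with a Gaussian prior on $f$, we obtain honest and adaptive $L^2$ credible balls with no self-similarity condition and no logarithmic loss (Theorem 4.1). Their diameter is optimal among all honest confidence sets (Proposition 4.1).

Section 2 fixes the stopping rule and Section 3 proves (C1)–(C3). Section 4 proves (C4), and Section 5 verifies its assumptions in examples. Cited tools are collected in Appendix A and two proofs are deferred to Appendix B.

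### 1.3 Previous Work

The risk of residual-based early stopping is analysed in [5], and weighted residuals appear in [6]. The use of early stopping to select a prior scale is studied in [27, 28].

Coverage of adaptive credible balls is known under polished tail conditions, for conjugate Gaussian priors [25] and for sieve priors [23]. The closest result without such a condition is [26]. It tunes a conjugate prior in the direct sequence model by a risk estimate.

For non-linear inverse problems, Bernstein–von Mises theorems give coverage for smooth functionals or in weak norms, with priors tuned to known smoothness [17, 18]. Koers, Szabó and van der Vaart [14] obtain adaptive credible sets from a conjugate prior on the linearised parameter, under the polished tail condition and with logarithmic factors. Giordano and Szabó [11] recently proved adaptive contraction rates, up to logarithms, for priors on $f$ itself. I know of no earlier honest and adaptive credible balls for such posteriors, and of no earlier version of (C1).

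Confidence balls built from risk estimates go back to Stein [24] and Li [16]; see also [2, 4, 22]. Stein's formula relates the residual of a posterior mean to its error and to the posterior variance [15, 24], but only in expectation. Concentration follows when the Jacobian of the estimator is controlled [3], and Theorem 3.2 is a result of that kind. For general priors concentration fails, and Theorem 3.1 needs a different argument. Our proof was guided by the invariance and positivity principles of spin glass theory [21], and it uses the Caro–Wei inequality [1]. The extremal example is Derrida's random energy model [9].

### 1.4 Notation

For an operator, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. The Euclidean norm is $|\cdot|$. For a positive semi-definite operator $W$ we write $\langle u,u'\rangle_W=\langle u,Wu'\rangle$, with seminorm $\|\cdot\|_W$ or $|\cdot|_W$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the truth.

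## 2 Background Theory

### 2.1 Early Stopping with a Weighted Residual

Fix a non-zero positive semi-definite operator $W$ on $H$ of finite rank $D$. The residual $\|Y-u_0\|_W^2$ of the truth has mean $\operatorname{tr}W/n$ and standard deviation $\sqrt2\|W\|_{HS}/n$. For $z>0$ put
$$\sigma^2=\frac{z\|W\|_{HS}}{n},\qquad \kappa=\frac{\operatorname{tr}W}{n}-2\sigma^2. \tag{2.1}$$
Thus $\sigma$ is the resolution of the residual and $\kappa$ is the threshold. If $W$ is a projection, then $\kappa=(D-2z\sqrt D)/n$, which is the threshold of [28] with a second-order correction.

Given a posterior and a set $\mathcal C\subset\mathcal F$ of positive posterior probability, define
$$\Delta_{\mathcal C}=\sup_{f,f'\in\mathcal C}\|G(f)-G(f')\|_W,\qquad \hat u_{\mathcal C}=\mathbb E[G(f)\mid Y,\ f\in\mathcal C],$$
$$R_{\mathcal C}=\|Y-\hat u_{\mathcal C}\|_W^2,\qquad E_{\mathcal C}^2=\|\hat u_{\mathcal C}-u_0\|_W^2+\sigma^2 .$$
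We only consider sets with $\Delta_{\mathcal C}<\infty$, and only the projection of $\hat u_{\mathcal C}$ on the range of $W$ is used. The diameter $\Delta_{\mathcal C}$ and the residual $R_{\mathcal C}$ are observable. The error $E_{\mathcal C}$ is not.

### 2.2 The Posterior as an Exponential Family

Let $P$ be the projection on the range of $W$, identified with $\mathbb R^D$. Put $\xi=P\Xi$ and $x=\sqrt n\,P(G(f)-u_0)$. The likelihood ratio against $u_0$ is $e^{\langle\xi,x\rangle-|x|^2/2}$ times a factor that has mean one and is independent of $\xi$. Conditionally on $(I-P)\Xi$, the vector $\xi$ is therefore standard normal and the posterior law of $x$ is
$$\pi_\xi(dx)=\frac{e^{\langle\xi,x\rangle}\,Q(dx)}{Z(\xi)}. \tag{2.2}$$
Here $Q$ does not depend on $\xi$, and $0<Z<\infty$ everywhere. The truth is at $x=0$.

### 2.3 Linearisation of Semilinear PDEs

In Sections 4 and 5.1–5.2, $H=L^2(\mathcal O)$ and $\mathbb L$ is a positive self-adjoint operator with orthonormal eigenbasis $(\phi_i)$ and eigenvalues $\mu_i\asymp i^{p/d}$, where $p>d/2$. Following [14, 28], write
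$$G(f)=\tilde g+\mathcal Kv_f,\qquad \mathcal K=\mathbb L^{-1},$$
where $\tilde g$ is a known lift of the boundary data. Let $P_D$ be the projection on $H_D=\operatorname{span}(\phi_1,\dots,\phi_D)$, and let $\|h\|_r^2=\sum_i i^{2r/d}\langle h,\phi_i\rangle^2$. We use the linearisation to choose the weight $W$, while the prior stays on $f$.

## 3 General Theoretical Results

Throughout this section $0<\epsilon\le e^{-8}$ and $L\ge4$, and
$$\lambda=\log(1/\epsilon),\qquad z\ge\max\big\{4,\ \lambda^2\|W\|/\|W\|_{HS}\big\}, \tag{3.1}$$
except in Theorem 3.2. We start with two lemmas on the family (2.2). For $x\in\mathbb R^D$ let
$$\mathcal A(x)=\big\{x':\ 4\lambda\langle x,x'\rangle_W\ge-|x|_W^2-|x'|_W^2\big\}.$$
The relation $x'\in\mathcal A(x)$ is symmetric and reflexive. We call such points adjacent.

**Lemma 3.1.** *Every finite measure $\nu$ on $\mathbb R^D$ satisfies $\int\nu(dx)/\nu(\mathcal A(x))\le1+2\lambda$.*

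*Proof.* If $x_1,\dots,x_k$ are pairwise non-adjacent and $k\ge2$, then
$$0\le\Big|\sum_ix_i\Big|_W^2<\Big(1-\frac{k-1}{2\lambda}\Big)\sum_i|x_i|_W^2,$$
so $k\le1+2\lambda$. We may assume that $\nu$ is a probability measure. Draw an i.i.d. sequence from $\nu$ and keep each point that is adjacent to none of its predecessors. At most $1+2\lambda$ points are kept. Their expected number is
$$\sum_{i\ge1}\int\big(1-\nu(\mathcal A(x))\big)^{i-1}\nu(dx)=\int\frac{\nu(dx)}{\nu(\mathcal A(x))}.\qquad\square$$

Now normalise $\|W\|_{HS}=1$ and define
$$b(x)=|x|_W^2+z,\qquad t(x)=\frac{\langle\xi,x\rangle_W}{b(x)},\qquad \mathcal G=\big\{|\xi|_W^2\ge\operatorname{tr}W-z,\ \ |W\xi|^2\le z\big\}.$$
The score $t(x)$ measures how well $x$ fits the noise. Call $x$ *remote* if
$$\pi_\xi\Big\{x':\ \langle x,x-x'\rangle_W>\frac{b(x)}{L-1}\Big\}\le\epsilon .$$
This says that almost no posterior mass lies appreciably towards the truth from $x$. The next lemma shows that remote draws rarely fit the noise.

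**Lemma 3.2.** *Let*
$$\mathcal E(\xi)=\int\mathbf 1\{x\text{ remote},\ t(x)\ge\tfrac5{16}\}\ e^{(\lambda-1)t(x)}\,\pi_\xi(dx).$$
*Then $\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E]\le60\,\lambda\,e^{\lambda/(L-1)}$.*

*Proof.* For $y\in\mathbb R^D$ let $\mathcal S_y=\{x':\langle y,x'\rangle_W\ge|x'|_W^2/4\}$. Apply Lemma 3.1 to the restriction of $\pi_y$ to $\mathcal S_y$, and integrate against $\varphi(y)\,dy$. This gives
$$\iint\frac{\mathbf 1\{x\in\mathcal S_y\}\ \varphi(y)}{\int_{\mathcal S_y\cap\mathcal A(x)}e^{\langle y,x'-x\rangle}Q(dx')}\,dy\,Q(dx)\le1+2\lambda .$$
For fixed $x$ write $b=b(x)$ and substitute
$$\xi=y+h,\qquad h=\frac{W(y+\lambda x)}{b}.$$
The map $y\mapsto\xi$ is an affine bijection with Jacobian $\det(I+W/b)\le e^{\operatorname{tr}W/b}$. Moreover $\varphi(y)\ge\varphi(\xi)e^{\langle y,h\rangle}$, and
$$e^{\langle y,x'-x\rangle}Q(dx')=Z(\xi)\,e^{-\langle\xi,x\rangle}\,e^{\langle h,x-x'\rangle}\,\pi_\xi(dx').$$
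Inserting the definition of $h$, we obtain
$$\mathbb E\int\frac{\mathbf 1\{x\in\mathcal S_y\}\,\exp\big\{\big(|y|_W^2-\operatorname{tr}W+(\lambda-1)\langle y,x\rangle_W\big)/b\big\}}{\int_{\mathcal S_y\cap\mathcal A(x)}\exp\big\{\big(\lambda\langle x,x-x'\rangle_W-\langle y,x'\rangle_W\big)/b\big\}\,\pi_\xi(dx')}\ \pi_\xi(dx)\le1+2\lambda, \tag{3.2}$$
where $y$ is now a function of $(\xi,x)$. We bound the fraction from below when $\xi\in\mathcal G$, $x$ is remote and $t(x)\ge5/16$.

*Numerator.* By (3.1),
$$\lambda|Wx|\le\sqrt z\,|x|_W\le b/2,\qquad |W\xi|\le\sqrt z\le b/2 .$$
Since $(bI+W)h=W(\xi+\lambda x)$, it follows that $|h|\le1$. Hence
$$\langle y,x\rangle_W\ge b\Big(t(x)-\frac1{2\lambda}\Big)\ge\frac b4,\qquad |y|_W^2\ge|\xi|_W^2-2|W\xi|\ge\operatorname{tr}W-2b .$$
So $x\in\mathcal S_y$, and the numerator is at least $e^{-5/2}e^{(\lambda-1)t(x)}$.

*Denominator.* On $\mathcal S_y$ we have $\langle y,x'\rangle_W\ge0$. The points $x'$ with $\langle x,x-x'\rangle_W\le b/(L-1)$ therefore contribute at most $e^{\lambda/(L-1)}$. The other points have mass at most $\epsilon=e^{-\lambda}$. On $\mathcal S_y\cap\mathcal A(x)$ they satisfy
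$$\lambda\langle x,x-x'\rangle_W-\langle y,x'\rangle_W\le\lambda|x|_W^2+\frac{|x|_W^2+|x'|_W^2}4-\frac{|x'|_W^2}4\le\Big(\lambda+\frac14\Big)b .$$
The denominator is thus at most $e^{\lambda/(L-1)}+e^{1/4}$.

The claim follows from (3.2), because $(1+2\lambda)e^{5/2}(1+e^{1/4})\le60\lambda$ for $\lambda\ge8$. $\square$

The shift $h$ has two parts. The part along $Wx$ produces the exponential gain. The part along $Wy$ cancels the term $|x'|_W^2$ in the last display, and this removes all dependence on the dimension and on the tails of the prior.

**Theorem 3.1 (The residual certifies coverage).** *Let $G$, $u_0$ and the priors $\Pi_1,\dots,\Pi_J$ be arbitrary, and let $\theta\in[0,1/4]$. With probability at least*
$$1-2e^{-z/4}-800\,J\,\log(1/\epsilon)\ \epsilon^{\frac{1-\theta}2-\frac3{2L}},$$
*the following holds for every $k\le J$ and every set $\mathcal C$ with $\Pi_k(\mathcal C\mid Y)\ge1-\epsilon$:*
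$$R_{\mathcal C}\le\kappa+\theta E_{\mathcal C}^2\quad\Longrightarrow\quad E_{\mathcal C}\le L\,\Delta_{\mathcal C}.$$

*Proof.* The statement is invariant under scaling of $W$, so let $\|W\|_{HS}=1$. The bounds $\mathbb Ee^{-r(|\xi|_W^2-\operatorname{tr}W)}\le e^{r^2}$ for $r>0$ and $\mathbb Ee^{|W\xi|^2/4}\le\sqrt2$ give
$$\mathbb P(\mathcal G^c)\le e^{-z^2/4}+\sqrt2e^{-z/4}\le2e^{-z/4}.$$

Fix $k$ and use (2.2). Suppose that $\xi\in\mathcal G$ and that the implication fails for some $\mathcal C$. Let $\pi_{\mathcal C}$ be the posterior law of $x$ given $f\in\mathcal C$, and let $\bar x$ be its mean. Put $\Delta=\sqrt n\Delta_{\mathcal C}$ and $b_0=b(\bar x)=nE_{\mathcal C}^2$. Failure means that
$$b_0>L^2\Delta^2,\qquad |\xi-\bar x|_W^2\le\operatorname{tr}W-2z+\theta b_0 .$$
On $\mathcal G$ the second inequality implies
$$2\langle\xi,\bar x\rangle_W\ge(1-\theta)\,b_0 . \tag{3.3}$$

For $x,x'$ in the support of $\pi_{\mathcal C}$ we have $|\sqrt{b(x)}-\sqrt{b_0}|\le|x-\bar x|_W\le\Delta$. Hence $\sqrt{b(x)}\ge(L-1)\Delta$ and
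$$\langle x,x-x'\rangle_W\le\sqrt{b(x)}\,\Delta\le\frac{b(x)}{L-1}.$$
The support has $\pi_\xi$-mass at least $1-\epsilon$, so each of its points is remote.

Let $\bar b=\int b\,d\pi_{\mathcal C}$, which lies in $[b_0,\,b_0+\Delta^2/2]$. The probability measure $\nu=(b/\bar b)\,\pi_{\mathcal C}$ satisfies
$$\nu\le\frac{(1+1/L)^2}{1-\epsilon}\,\pi_\xi\le2\pi_\xi .$$
By (3.3),
$$\int t\,d\nu=\frac{\langle\xi,\bar x\rangle_W}{\bar b}\ge m:=\frac{1-\theta}2-\frac1{4L^2}\ge\frac{23}{64}.$$
The function $\psi(r)=(e^{(\lambda-1)r}-e^{5(\lambda-1)/16})_+$ is convex and non-decreasing, and $\psi(m)\ge\frac14e^{(\lambda-1)m}$. Jensen's inequality gives
$$\mathcal E(\xi)\ge\frac12\int\psi(t)\,d\nu\ge\frac{e^{\lambda m}}{8\sqrt e}.$$
The resulting lower bound on $\mathcal E$ does not involve $\mathcal C$. By Lemma 3.2 and Markov's inequality, it holds together with $\mathcal G$ with probability at most $800\lambda\epsilon^{m-1/(L-1)}$. Finally, $\frac1{4L^2}+\frac1{L-1}\le\frac3{2L}$ for $L\ge4$. Summing over $k$ completes the proof. $\square$

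**Corollary 3.1 (Early stopping is honest).**

*(i) For each $k$ choose any set $\mathcal C_k$ with $\Pi_k(\mathcal C_k\mid Y)\ge1-\epsilon$. Let $\mathcal C$ be the first of these with $R_{\mathcal C}\le\kappa$, and report*
$$\widehat{\mathcal C}=\{f:\ \|G(f)-\hat u_{\mathcal C}\|_W\le L\Delta_{\mathcal C}\}.$$
*Report $\mathcal F$ if the rule never stops. Then*
$$\inf_{f_0\in\mathcal F}\mathbb P_{f_0}\big(f_0\in\widehat{\mathcal C}\big)\ge1-2e^{-z/4}-800J\log(1/\epsilon)\,\epsilon^{\frac12-\frac3{2L}} .$$

*(ii) With probability at least $1-2e^{-z/4}-800J\log(1/\epsilon)\epsilon^{1/8}$, every $(1-\epsilon)$-credible set of every one of the $J$ posteriors satisfies*
$$E_{\mathcal C}^2\le\max\big\{36\Delta_{\mathcal C}^2,\ 4(R_{\mathcal C}-\kappa)\big\}. \tag{3.4}$$

*Proof.* Take $\theta=0$ for (i). Take $\theta=1/4$ and $L=6$ for (ii). $\square$

**Remark 3.1.** Bayes' formula is essential. A point mass at the data has zero residual and zero diameter, but it does not cover.

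**Remark 3.2.** Inequality (3.4) gives an honest radius even when the posterior does not reach the threshold, and the extra term is small. Suppose that $H=\mathbb R^D$, $W=I$ and $\Pi(\|G(f)-u_0\|\le\delta)\ge e^{-n\delta^2}$. Let $\ell(x)=\langle\xi,x\rangle-|x|^2/2$. Concavity of $\ell$ and non-negativity of relative entropy give
$$nR_{\mathcal C}-|\xi|^2\le-2\int\ell\,d\pi_{\mathcal C}\le-2\log\Big((1-\epsilon)\int e^\ell d\Pi\Big).$$
Jensen's inequality on the $\delta$-ball then yields $(R_{\mathcal C}-\kappa)_+=O_P(\delta^2+\sigma^2)$.

We next show that the exponent $1/2$ is optimal.

**Proposition 3.1.** *For each $m\in(1/2,1)$ there is $c_m>0$ with the following property. Fix $\epsilon$ and $z$, and let $H=\mathbb R^D$, $W=I$, $n=1$ and $u_0=0$. For all large $D$ there is a prior such that, with probability at least $c_m\epsilon^m$, a single point $x\ne0$ has posterior mass at least $1-\epsilon$ and residual at most $\kappa$.*

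*Proof.* Let $r^2=D^{3/4}$ and $M=\lceil e^{m^2r^2/2}\rceil$. Take the uniform prior on $M$ independent uniform points $x_j$ of the sphere of radius $r$. It suffices to prove the bound on average over these points.

Condition on $\xi$ with $\big||\xi|^2-D\big|\le D^{2/3}$. The posterior weights are proportional to $e^{X_j}$, where the $X_j=\langle\xi,x_j\rangle$ are i.i.d. with the log-concave density
$$q(v)\ \propto\ \big(1-v^2/(r^2|\xi|^2)\big)_+^{(D-3)/2}.$$
Uniformly on $|v|\le2r^2$ we have $-(\log q)'(v)=(1+o(1))v/r^2$. The level $v_0$ with $M\,\mathbb P(X_1>v_0)=1$ therefore equals $(m+o(1))r^2$, and $Mq(v_0+v)\to me^{-mv}$ locally uniformly. By log-concavity, $q(v_0+v)\le q(v_0)e^{-m_Dv}$ for all $v$, where $m_D\to m$.

Put $A=3m/(1-m)$. Consider the event that one $X_j$ exceeds $v_0+\log(A/\epsilon)$ and all others are below $v_0$. Its probability tends to $e^{-1}(\epsilon/A)^m$. Given this event, the sum of $e^{X_i-v_0}$ over $i\ne j$ has mean at most $m/(1-m)+o(1)$. It is thus at most $A$ with conditional probability at least $1/2$. In that case $x_j$ has posterior mass at least $1-\epsilon$, and
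$$|\xi-x_j|^2\le|\xi|^2-(2m-1-o(1))D^{3/4}\le\kappa .\qquad\square$$

No inflation helps a set of diameter zero. For general priors the credible level must therefore tend to one if the coverage is to do so. For log-concave priors any fixed level works, and the inflation factor can be identified.

**Theorem 3.2 (The factor $\sqrt2$).** *Suppose that under each $\Pi_k$, $k\le J$, the function $G(f)$ has a log-concave density on a finite-dimensional affine space. Suppose that $\|W\|\log(2J)=o(\|W\|_{HS})$ as $n\to\infty$. Let $\bar u_k$ be the posterior mean of $G(f)$, and let $r_k$ be the radius of the $\|\cdot\|_W$-ball around it of fixed credible level $1-\gamma$. Put $B_k=\|\bar u_k-u_0\|_W^2$ and $R_k=\|Y-\bar u_k\|_W^2$. Then, uniformly in $k$, in $u_0$ and in the priors,*
$$B_k=2r_k^2+R_k-\frac{\|\Xi\|_W^2}n+o_P\Big(B_k+r_k^2+\frac{\|W\|_{HS}}n\Big). \tag{3.5}$$
*In particular, for fixed $z>0$ and any data-driven $\hat k$:*

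*(i) If $L>\sqrt2$, then $\limsup_n\sup_{u_0}\mathbb P(R_{\hat k}\le\kappa,\ B_{\hat k}>L^2r_{\hat k}^2)\le\Phi(-\sqrt2z)$.*

*(ii) If $|R_{\hat k}-\kappa|+\sigma^2=o_P(r_{\hat k}^2)$, then $\sqrt{B_{\hat k}}/r_{\hat k}\to\sqrt2$ in probability. Balls inflated by a fixed factor below $\sqrt2$ then have coverage tending to zero.*

*Proof.* In (2.2), the mean $\bar x(\xi)$ of $\pi_\xi$ has Jacobian $\Sigma=\operatorname{Cov}(\pi_\xi)$. By Theorem A.1, $\Sigma\preceq I$. For $|a|\,\|W\|\le1/2$ the map $\xi\mapsto\xi-aW\bar x(\xi)$ is therefore a diffeomorphism, and
$$\mathbb E\Big[\exp\big(a\langle\xi,\bar x\rangle_W-\tfrac{a^2}2|W\bar x|^2\big)\det(I-aW\Sigma)\Big]=1 .$$
Let $S=\operatorname{tr}(W\Sigma)$. The eigenvalues of $W\Sigma$ lie in $[0,\|W\|]$, so the log-determinant is at least $-aS-a^2\|W\|S$. Take $a=\pm\eta/\|W\|$ with $\eta\le1/2$. By Markov's inequality, with probability at least $1-2Je^{-v}$, for all $k$,
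$$|\langle\xi,\bar x\rangle_W-S|\le\eta\,(|\bar x|_W^2+S)+v\|W\|/\eta .$$
Choose $\eta\to0$ and $v-\log J\to\infty$ so that the last term is $o(\|W\|_{HS})$.

Under the posterior, $|x-\bar x|_W$ has second moment $S$, and by Theorem A.1 its variance is at most $\|W\|$. Hence $|\sqrt n\,r_k-\sqrt S|\le C_\gamma\|W\|^{1/2}$. Since $nR_k-|\xi|_W^2=|\bar x|_W^2-2\langle\xi,\bar x\rangle_W$, this proves (3.5). Both consequences follow because $(|\xi|_W^2-\operatorname{tr}W)/\|W\|_{HS}$ converges in law to $\mathcal N(0,2)$. $\square$

Theorem 3.2 covers truncated Gaussian priors on $v_f$, as used in [28], because $G(f)$ is affine in $v_f$. It also covers truncated Laplace priors on $v_f$.

## 4 Extension to Adaptive Credible Balls for Semilinear PDEs

We now seek coverage in the $L^2$ norm of $f$, together with an optimal diameter.

**Assumption 4.1.** The set $\mathcal F\subset L^2(\mathcal O)$ is bounded, open and convex. Uniformly over $f,f'\in\mathcal F$:

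1. The map $f\mapsto v_f\in L^2$ is $C^2$, with bounded first and second derivatives.
2. $\|G(f)-G(f')\|\asymp\|f-f'\|_{-p}$.
3. $\|f-f'\|^2\lesssim|\langle v_f-v_{f'},f-f'\rangle|+\|f-f'\|_{-p}^2$.

Fix $M_0,r_0>0$. Let $\mathcal F_\beta$ be the set of $f$ with $\|f\|_\beta\le M_0$ whose $r_0$-neighbourhood in $L^2$ lies in $\mathcal F$. Fix a minimal smoothness $\beta_0>p+d/4$ and a prior index $s\ge\beta_0$. Put
$$D=\big\lceil n^{\frac{2d}{4\beta_0+4p+d}}\big\rceil,\qquad N_0=\big\lceil D^{\frac{4p+d}{4p+2d}}\big\rceil,\qquad \rho_N^2=\frac{N^{1+2p/d}}n,\qquad W=\mathbb L^2P_D .$$
Then $\|G(f)-G(f')\|_W=\|P_D(v_f-v_{f'})\|$, and
$$\|W\|\asymp D^{2p/d}\asymp\frac{\|W\|_{HS}}{\sqrt D},\qquad \frac{\|W\|_{HS}}n\asymp\rho_{N_0}^2\asymp D^{-2\beta_0/d},\qquad \frac{\operatorname{tr}W}n\to0 . \tag{4.1}$$

We index the prior scale by the effective dimension $N$, which runs through $N_0,2N_0,4N_0,\dots$ up to $D$. With $Z_i$ i.i.d. standard normal, let $\Pi_N$ be the law of
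$$f=\tau\sum_{i\le D}i^{-s/d}Z_i\phi_i,\qquad \tau^2=\frac{N^{2(s+p)/d}}n,$$
conditioned on $f\in\mathcal F$. Let $\bar f_N$ and $\bar u_N$ be the posterior means of $f$ and $G(f)$. Let $r_N$ be the radius of the $L^2$ ball around $\bar f_N$ of fixed credible level $1-\gamma$. We stop at
$$\hat N=\min\big\{N:\ \|Y-\bar u_N\|_W^2\le\operatorname{tr}W/n\big\}, \tag{4.2}$$
or at the last grid point if there is no such $N$. The procedure does not use the true smoothness $\beta$. In the following lemmas Assumption 4.1 holds, $\beta\in[\beta_0,s]$, and
$$N_*=\max\big\{N_0,\ n^{d/(2\beta+2p+d)}\big\}.$$

**Lemma 4.1.** *For large $D$ and all $f,f'\in\mathcal F$,*
$$\|f-f'\|\lesssim\|G(f)-G(f')\|_W+\|(I-P_D)(f-f')\| .$$

*Proof.* Let $w=f-f'$ and $v=v_f-v_{f'}$, so that $\|v\|\lesssim\|w\|$. Then
$$|\langle v,w\rangle|\lesssim\|w\|\big(\|P_Dv\|+\|(I-P_D)w\|\big),\qquad \|w\|_{-p}\lesssim\|\mathcal Kv\|\lesssim\|P_Dv\|+D^{-p/d}\|w\| .$$
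Insert these bounds in Assumption 4.1(3). $\square$

**Lemma 4.2 (Posterior spread).** *There are $c,C>0$ such that the following holds for each fixed $\Lambda\ge1$, with probability tending to one uniformly over $f_0\in\mathcal F_\beta$. For all grid points $N\le2\Lambda N_*$,*
$$\Pi_N\big(\|f-\bar f_N\|>C\rho_N\mid Y\big)\le\frac1n,\qquad \Pi_N\big(\|f-\bar f_N\|\le c\rho_N\mid Y\big)\le\frac1n .$$

**Lemma 4.3 (The rule stops in time).**
$$\lim_{\Lambda\to\infty}\ \limsup_n\ \sup_{f_0\in\mathcal F_\beta}\mathbb P_{f_0}(\hat N>2\Lambda N_*)=0.$$

The proofs are in Appendix B.

**Theorem 4.1 (Honest and adaptive credible balls).** *Let Assumption 4.1 hold.*

*(i) For every $\alpha>0$ there is a constant $L$ such that*
$$\liminf_n\ \inf_{f_0\in\mathcal F_{\beta_0}}\mathbb P_{f_0}\big(\|f_0-\bar f_{\hat N}\|\le L\,r_{\hat N}\big)\ge1-\alpha .$$

*(ii) For every $\beta\in[\beta_0,s]$, uniformly over $f_0\in\mathcal F_\beta$,*
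$$r_{\hat N}=O_P\Big(n^{-\frac{\beta}{2\beta+2p+d}}+n^{-\frac{2\beta_0}{4\beta_0+4p+d}}\Big), \tag{4.3}$$
*and the posterior $\Pi_{\hat N}(\cdot\mid Y)$ contracts to $f_0$ in $L^2$ at this rate.*

*Proof.* Choose $z\ge4$ with $2e^{-z/4}\le\alpha/2$. By Lemma 4.3 with $\beta=\beta_0$, choose $\Lambda$ so that $\hat N\le2\Lambda N_*$ with limiting probability at least $1-\alpha/2$. Since $N_*=o(D)$, the inequality in (4.2) then holds at $N=\hat N$.

Apply Corollary 3.1(ii) with $\epsilon=1/n$ and $J\lesssim\log n$. Condition (3.1) holds for large $n$ by (4.1). With $N=\hat N$, let
$$\mathcal C=\{f\in\mathcal F\cap H_D:\ \|f-\bar f_N\|\le C\rho_N\}.$$
By Lemma 4.2 this set is $(1-1/n)$-credible, and $\Delta_{\mathcal C}\lesssim\rho_N$. As $v_f$ is bounded on $\mathcal F$, we have $\|\hat u_{\mathcal C}-\bar u_N\|_W\lesssim1/n$. Hence
$$R_{\mathcal C}-\kappa\le2\sigma^2+O(1/n)\lesssim\rho_{N_0}^2 .$$
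Now (3.4) gives $E_{\mathcal C}\lesssim\rho_N$, so $\|G(f)-G(f_0)\|_W\lesssim\rho_N$ for all $f\in\mathcal C$. Also $\|(I-P_D)f_0\|\le M_0D^{-\beta_0/d}\lesssim\rho_N$. Lemma 4.1 yields $\|\bar f_N-f_0\|\lesssim\rho_N$.

Lemma 4.2 shows that $r_N\asymp\rho_N$, which proves (i). Lemma 4.3 gives $\rho_{\hat N}=O_P(\rho_{N_*})$, which is (4.3). Contraction follows from (i), (4.3) and Lemma 4.2. $\square$

The rate (4.3) is the minimax estimation rate when $\beta\le\beta_0(4p+2d)/(4p+d)$. No honest procedure adapts further.

**Proposition 4.1 (Optimality).** *Let Assumption 4.1 hold, and let $\mathcal F$ contain the ball of radius $2r_0$ around $0$. There is $c>0$ such that, for large $n$, every random set $\widehat{\mathcal C}$ with coverage at least $3/4$ on $\mathcal F_{\beta_0}$ satisfies*
$$\sup_{f_0\in\mathcal F_\beta}\mathbb P_{f_0}\big(\operatorname{diam}_{L^2}\widehat{\mathcal C}\ge c\rho_{N_*}\big)\ge\frac14 .$$

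*Proof.* We use Ingster's method [12]. For signs $\omega_i$ and a small $c_0>0$, let
$$f_\omega=c_0D^{-\beta_0/d-1/2}\sum_{D/2<i\le D}\omega_i\phi_i .$$
Then $f_\omega\in\mathcal F_{\beta_0}$ and $\|f_\omega\|\asymp c_0\rho_{N_0}$. Let $A=G'(0)$. Since $\beta_0>p+d/4$, we have $\sqrt n\|f_\omega\|^2\to0$. Replacing $G(f_\omega)$ by $G(0)+Af_\omega$ thus changes the law of $Y$ by $o(1)$ in total variation.

Write $n\langle Af_\omega,Af_{\omega'}\rangle=\omega^{\rm T}B\omega'$. Assumption 4.1(2) gives $\|B\|\lesssim c_0^2D^{-1/2}$. The likelihood ratio of the uniform mixture of the linearised laws against $\mathbb P_0$ has second moment
$$\mathbb Ee^{\omega^{\rm T}B\omega'}\le\mathbb Ee^{|B\omega'|^2/2}\le e^{Cc_0^4}.$$
For small $c_0$, the mixture of the $\mathbb P_{f_\omega}$ is therefore within $1/4$ of $\mathbb P_0$ in total variation. With $\mathbb P_0$-probability at least $1/4$, the set $\widehat{\mathcal C}$ then contains both $0$ and some $f_\omega$. This gives the second rate in (4.3).

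For the first rate, replace $(D,\beta_0)$ by $(\lceil n^{d/(2\beta+2p+d)}\rceil,\beta)$ in $f_\omega$. By Assumption 4.1(2), the pairwise Kullback–Leibler divergences are at most $Cc_0^2$ times the number of signs. The Varshamov–Gilbert bound and Fano's inequality [29, Ch. 2] give hypotheses separated by $cn^{-\beta/(2\beta+2p+d)}$ among which every test has maximal error probability at least $1/2$. Apply this to the test that selects a hypothesis lying in $\widehat{\mathcal C}$. $\square$

**Remark 4.1 (The weight cannot be dropped).** Consider the conjugate model $v_f=f$, $\mathcal F=L^2$, and use $W=P_D$ in (4.2). Let $f_0=M_0j^{-\beta_0/d}\phi_j$ with $j\asymp(n/N_0)^{d/(2\beta_0+2p)}$, so that $\sqrt D\ll N_0\ll j\ll D$. Then $n$ times the residual has mean at most $D-cN+CN_0$ and variance $O(D)$. The rule stops at $\hat N=O_P(N_0)$, with radius $O_P(D^{-\beta_0/d})$. But coordinate $j$ is shrunk by a factor tending to zero, so the error is at least of order $j^{-\beta_0/d}$. Coverage tends to zero for every fixed inflation.

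## 5 Examples: Theoretical Results

Let $\mathcal O\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain. Let $\mathbb L=-\Delta$ on $U=H^2\cap H_0^1$, so that $p=2$ and $\|\cdot\|_{-2}$ is equivalent to the norm of $U^*$. For every $\eta>0$,
$$\|u\|_\infty\le\eta\|\mathbb Lu\|+C_\eta\|u\|,\qquad u\in U. \tag{5.1}$$
Consider potentials $q$ that are bounded in $L^2$ and satisfy $\mathbb L+q\succeq cI$ for a fixed $c>0$. By (5.1), $\mathbb L+q:U\to L^2$ is an isomorphism with uniform bounds. By duality,
$$\|(\mathbb L+q)^{-1}h\|\asymp\|h\|_{-2}. \tag{5.2}$$

### 5.1 Theoretical Results for Schrödinger

In (1.1) let $g$ be smooth with $g\ge g_{\min}>0$. Let $\mathcal F$ consist of those $f$ with $\|f\|<M_1$ for which the lowest eigenvalue of $\mathbb L+f$ exceeds $\mu_1/2$. That eigenvalue is concave and continuous in $f\in L^2$, so $\mathcal F$ is open and convex. If $M_1>M_0$ and $r_0$ is small, $\mathcal F_\beta$ contains every $f\ge0$ with $\|f\|_\beta\le M_0$.

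**Corollary 5.1.** *Theorem 4.1 and Proposition 4.1 hold for the Schrödinger potential whenever $\beta_0>2+d/4$.*

*Proof.* With $\tilde g$ the harmonic extension of $g$, we have $u_f=\tilde g-(\mathbb L+f)^{-1}(f\tilde g)$ and $v_f=-fu_f$. The resolvent identity gives Assumption 4.1(1).

The function $\underline u=g_{\min}\exp(-\mathcal Kf_+)$ satisfies $(-\Delta+f)\underline u\le0$, and $\underline u\le g$ on the boundary. Testing the equation for $\underline u-u_f$ with its positive part shows that $u_f\ge\underline u\ge c>0$. So $u_f$ and $1/u_f$ are bounded in $H^2$, and multiplication by either is bounded on $U$ and on $U^*$. With $w=f-f'$,
$$u_f-u_{f'}=-(\mathbb L+f)^{-1}(u_{f'}w),\qquad v_f-v_{f'}=-u_{f'}w-f(u_f-u_{f'}).$$
The first identity and (5.2) give (2). By (5.1), $\|f(u_f-u_{f'})\|\le\eta\|w\|+C_\eta\|w\|_{-2}$ for every $\eta>0$. The second identity and $u_{f'}\ge c$ now give (3). $\square$

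### 5.2 Allen–Cahn Equation

Let $-\Delta u_f+u_f^3-u_f=f$ with zero boundary values. Assume $\mu_1>1$, so that the equation is strongly monotone and has a unique solution. Let $\mathcal F$ be an open ball in $L^2$ around $0$ of radius greater than $M_0+2r_0$.

**Corollary 5.2.** *Theorem 4.1 and Proposition 4.1 hold for the Allen–Cahn source whenever $\beta_0>2+d/4$.*

*Proof.* The energy estimate bounds $u_f$ in $H_0^1\subset L^6$. The equation then bounds it in $U\subset L^\infty$. The implicit function theorem and $v_f=f-u_f^3+u_f$ give (1). Put $q=u_f^2+u_fu_{f'}+u_{f'}^2-1$, which is bounded and at least $-1$. Then
$$u_f-u_{f'}=(\mathbb L+q)^{-1}(f-f'),\qquad v_f-v_{f'}=f-f'-q(u_f-u_{f'}).$$
Together with (5.2), these identities give (2) and (3). $\square$

### 5.3 Parabolic Allen–Cahn Equation and Darcy Flow

Corollary 3.1 makes no assumption on $G$. It applies directly to the other two examples of [28], with any priors, including the hierarchical priors of [11].

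A stability estimate converts it into a statement about $f$. Let $W$ be a projection. Suppose that on a class $\mathcal F_0$ we have $\|(I-W)G(f)\|\le\sigma$ and $\|f-f'\|\le\omega(\|G(f)-G(f')\|)$, with $\omega$ non-decreasing. Then $\widehat{\mathcal C}\cap\mathcal F_0$ is honest over $\mathcal F_0$, and when the rule stops its diameter is at most $\omega(2L\Delta_{\mathcal C}+2\sigma)$. Hölder moduli for Darcy flow can be found in [19, Ch. 2]. We do not prove that the rule stops at the optimal scale in these two examples.

## 6 Conclusion

In Gaussian noise, gross overconfidence of a posterior is visible in its residual, down to the resolution $\sigma$. This holds for every prior and forward map, so the discrepancy principle is a general route to honest Bayesian uncertainty quantification. For semilinear PDEs, measuring the residual in the norm of the linearised parameter gives credible balls for $f$ that are honest and of optimal size.

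The results have limits. The constants in Theorem 3.1 are too conservative for direct numerical use, and the inflation in Theorem 4.1 depends on the PDE and on the Sobolev radius. The noise level is assumed known. The argument also uses the exact posterior. Whether a similar certificate holds for ensemble Kalman or variational approximations of non-linear posteriors remains open.

## Appendix A

**Theorem A.1** (a consequence of Caffarelli's contraction theorem [7]). *Let $\nu$ have a log-concave density with respect to a Gaussian measure with covariance $\Sigma$ on a finite-dimensional affine space. If $F$ is $1$-Lipschitz for the norm $|\Sigma^{-1/2}\cdot|$, then $\operatorname{Var}_\nu F\le1$ and $\nu(F\ge\int F\,d\nu+r)\le e^{-r^2/2}$ for $r\ge0$. In particular, $\operatorname{Cov}(\nu)\preceq\Sigma$.*

We also use that any probability measure $\nu$ with mean $m_\nu$ satisfies
$$|\Sigma^{-1/2}(m_\nu-m)|^2\le2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(m,\Sigma)\big). \tag{A.1}$$
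This is the variational formula for relative entropy, applied to linear functions.

## Appendix B

Fix $f_0\in\mathcal F_\beta$ and a grid point $N\le2\Lambda N_*$. The constants below do not depend on $\Lambda$, although the required size of $n$ does. Put
$$a=N^{-p/d},\qquad \delta=N^{-(\beta+p)/d}+\sqrt{N/n},\qquad \eta=\delta/a^2 .$$
By (4.1), $N_*\lesssim n^{d/(2\beta_0+2p+d)}=o(D)$. The number $y=\beta_0+p$ exceeds $2p+d/4$, so $y(2y+d/2)>2p(2y+d)$. It follows that
$$\|W\|\sqrt{N/n}\to0\qquad\text{and hence}\qquad\eta\to0 . \tag{B.1}$$

Define
$$[h]^2=\|h\|_{-p}^2+a^2\|h\|^2\quad(h\in L^2),\qquad q(h)=\|h\|_{-p}^2+N^{-2(s+p)/d}\|h\|_s^2\quad(h\in H_D).$$
Then $[h]^2\le2q(h)$ on $H_D$, and $\sum_{i\le D}[\phi_i]^2/q(\phi_i)\lesssim N$. Let $\nu$ be a law on a convex subset of $H_D$ whose negative log-density has Hessian $\gtrsim nq$. Theorem A.1 gives
$$\nu\big([f-m_\nu]\ge C\sqrt{N/n}+r\big)\le e^{-cnr^2}. \tag{B.2}$$

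Let $T$ be the derivative of $f\mapsto v_f$ at $f_0$, let $A=\mathcal KT$, and write $w=f-f_0$. Assumption 4.1(2) implies $\|G'(f)h\|\asymp\|h\|_{-p}$ on $\mathcal F$. With probability tending to one, simultaneously for all $N$ considered,
$$\|\mathcal K\Xi\|^2\le N_0,\qquad \langle\Xi,Ah\rangle^2\lesssim Nq(h)\quad(h\in H_D). \tag{B.3}$$
The first bound holds because $\mathcal K$ is Hilbert–Schmidt. For the second, the Gaussian vector $(\langle\Xi,A\phi_i\rangle/\sqrt{q(\phi_i)})_{i\le D}$ has covariance of norm $O(1)$ and trace $O(N)$. Its squared norm is therefore $O(N)$ with probability at least $1-e^{-N}$. We work on the event (B.3).

**Proof of Lemma 4.2.** We localise the posterior and then use local log-concavity, in the spirit of [20].

*Step 1: Gaussian comparison.* Let $\Pi^0$ be the prior before conditioning on $\mathcal F$. For fixed $\vartheta\in(0,1]$ set
$$\ell_\vartheta=\sqrt n\langle\Xi,Aw\rangle-\frac{\vartheta n}2\|Aw\|^2,\qquad Z_\vartheta=\int e^{\ell_\vartheta}d\Pi^0,\qquad \Gamma_\vartheta=\frac{e^{\ell_\vartheta}\Pi^0}{Z_\vartheta}.$$
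The Gaussian measure $\Gamma_\vartheta$ has precision $\asymp nq$. Write its mean as $P_Nf_0+h$. The normal equations, tested with $h$, read
$$\vartheta\|Ah\|^2+N^{-\frac{2(s+p)}d}\|h\|_s^2=\frac{\langle\Xi,Ah\rangle}{\sqrt n}+\vartheta\langle A(f_0-P_Nf_0),Ah\rangle-N^{-\frac{2(s+p)}d}\langle P_Nf_0,h\rangle_s. \tag{B.4}$$
Since $\beta\le s$,
$$[f_0-P_Nf_0]+N^{-(s+p)/d}\|P_Nf_0\|_s\lesssim N^{-(\beta+p)/d}.$$
Hence $q(h)\lesssim\delta^2$. By (B.2) and Jensen's inequality,
$$\int e^{cn[w]^2}d\Gamma_\vartheta\le e^{Cn\delta^2},\qquad Z_1\ge e^{-Cn\delta^2}Z_\vartheta . \tag{B.5}$$

*Step 2: Localisation.* Let $\ell$ be the true log-likelihood ratio against $f_0$, and let $B_M=\{f\in H_D:[w]\le M\delta\}$. For each fixed $M$, this set lies in $\mathcal F$ when $n$ is large. Taylor's formula gives $\|v_f-v_{f_0}-Tw\|\lesssim[w]^2/a^2$. By (B.3) and Assumption 4.1(2), for a small fixed $\vartheta$,
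$$\ell\le\ell_\vartheta+Cn\eta[w]^2\ \text{ on }\mathcal F,\qquad |\ell-\ell_1|\le C_M\,n\eta\delta^2\ \text{ on }B_M . \tag{B.6}$$
For large fixed $M$, (B.5) gives $\Gamma_1(B_M)\ge1/2$. Since $\eta\to0$, it also gives
$$\int_{\mathcal F\setminus B_M}e^\ell d\Pi^0\le Z_1e^{(C-cM^2)n\delta^2},\qquad \int_{B_M}e^\ell d\Pi^0\ge\tfrac12Z_1e^{-C_Mn\eta\delta^2}.$$
Fixing $M$ large enough, we get $\Pi_N(B_M^c\mid Y)\le e^{-n\delta^2}\le e^{-N}$.

*Step 3: Upper bound.* On $B_{M'}$, for any fixed $M'$, the Hessian of the negative log-posterior in direction $h$ is
$$nN^{-2(s+p)/d}\|h\|_s^2+n\|G'(f)h\|^2+O(n\delta\|h\|^2).$$
The last term is $O(n\eta\,q(h))$, so the Hessian is $\asymp nq(h)$ for large $n$. Apply (B.2) with $r\asymp\sqrt{N/n}$ to the posterior conditioned on the convex set $B_M$. Its mean differs from $\bar f_N$ by $O(e^{-N})$, because $\mathcal F$ is bounded. Since $\|h\|\le[h]/a$ and $N$ grows polynomially in $n$, the first claim follows.

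*Step 4: Lower bound.* Let $V=\operatorname{span}\{\phi_i:N/2<i\le N\}$ and $j=\dim V$. In directions $h\in V$ the Hessian is at most $b\|h\|^2$, where $b\asymp na^2$. Let $f\in B_M$ and $\|h\|^2\le2j/b$. Then $f\pm h\in B_{M'}$ for a fixed $M'$, and the posterior density $\pi$ satisfies
$$\pi(f+h)+\pi(f-h)\ge2\pi(f)e^{-b\|h\|^2/2}.$$
Integrating over these $h$ shows that the conditional posterior density on the slice $f+V$ is at most $2(b/2\pi)^{j/2}$ at $f$. A $j$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/j)^{j/2}$. Every $L^2$ ball of radius $r$ therefore has posterior mass at most
$$2(ebr^2/j)^{j/2}+e^{-N}.$$
Take $r^2=j/(2eb)\asymp\rho_N^2$. $\square$

**Proof of Lemma 4.3.** Let $N$ be the grid point in $[\Lambda N_*,2\Lambda N_*)$ and write $\rho=\rho_N$. Then $\delta\asymp\sqrt{N/n}=a\rho$. Put $\zeta=n^{-1/2}\mathbb LP_D\Xi$ and $\bar v=\mathbb E[v_f\mid Y]-v_{f_0}$. We have
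$$\|Y-\bar u_N\|_W^2-\frac{\|\Xi\|_W^2}n=\|P_D\bar v\|^2-2\langle\zeta,\bar v\rangle . \tag{B.7}$$

Let $\Sigma$ be the covariance of $\Gamma_1$, extended by zero outside $H_D$. Then $\operatorname{tr}\Sigma\asymp\rho^2$, $\|\Sigma\|\lesssim\rho^2/N$ and $n\Sigma A^*A\Sigma\preceq\Sigma$. The mean of $\Gamma_1$ is $f_0+h_0+h_1$, where $h_1=\sqrt n\,\Sigma A^*\Xi$ and $h_0$ is deterministic. By (B.4) without the noise term,
$$\|h_0\|\lesssim N^{-\beta/d}\le\Lambda^{-1/2}\rho .$$
Write the posterior mean over $B_M$ as $f_0+h_0+h_1+h_2$. By (B.6) and (A.1), $\|\Sigma^{-1/2}h_2\|^2\lesssim1+\eta N$, and so $\|h_2\|=o(\rho)$. Taylor's formula and Step 2 give
$$\bar v=T(h_0+h_1+h_2)+h_3,\qquad\|h_3\|\lesssim\rho^2 .$$

The covariance of $\zeta$ is $W/n$. By (4.1), $\|W\|/n=o(\rho^2)$ and $\|\zeta\|=o_P(1)$. Hence $\langle\zeta,Th_0+h_3\rangle=o_P(\rho^2)$. Also
$$|\langle\zeta,Th_2\rangle|\le\|\Sigma^{1/2}T^*\zeta\|\,\|\Sigma^{-1/2}h_2\|=O_P\Big(\rho\sqrt{\|W\|(1+\eta N)/n}\Big)=o_P(\rho^2).$$
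The last step uses $\|W\|\eta N/n=\|W\|\delta\rho^2$ and (B.1).

It remains to treat $h_1$. Let $S=\operatorname{tr}(P_DT\Sigma T^*)$. Differentiating Lemma 4.1 gives $\|P_DTh\|\asymp\|h\|$ on $H_D$, so $S\asymp\rho^2$. Since $A^*=T^*\mathcal K$,
$$\mathbb E\langle\zeta,Th_1\rangle=S,\qquad \mathbb E\|P_DTh_1\|^2\le S .$$
These two Gaussian quadratic forms have variances $O(\rho^2\|W\|/n)$ and $O(\rho^4/N)$, and both are $o(\rho^4)$. The right side of (B.7) is therefore at most
$$\big(\sqrt S+C\Lambda^{-1/2}\rho\big)^2-2S+o_P(\rho^2).$$
For large $\Lambda$, this is at most $-c\rho^2$ with probability tending to one.

Finally, $\rho^2\gtrsim\Lambda\|W\|_{HS}/n$, while $\|\Xi\|_W^2$ has mean $\operatorname{tr}W$ and variance $2\|W\|_{HS}^2$. By Chebyshev's inequality, the inequality in (4.2) holds at $N$ with probability at least $1-C\Lambda^{-2}-o(1)$. $\square$
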